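# Linear Dependence on Tilt Is Optimal for Solver-Based Weighted Counting with Cutting Planes and Parity Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The hashing-based counter WeightMC takes time linear in the *tilt* $r$, the ratio between the largest and smallest weights of a solution. For explicitly given weights, the number of solver calls can be made logarithmic in $r$. It has been proposed that solvers combining pseudo-Boolean and parity reasoning will turn this into a saving in time.

We prove that there is no such saving in the worst case, in the following model. The counter learns about the formula $F$ only through solver calls that constrain the independent support and the weight. The solver justifies unsatisfiability in a proof system that mixes cutting planes with resolution over parities and allows arbitrary reasoning about the hash constraints. We construct CNF formulas with literal weights on which every such counter needs $r/|F|$ proof lines, whereas WeightMC runs in time $r\cdot|F|^{O(1)}$. The tilt can be an arbitrarily large power of $|F|$, or superpolynomial. The lower bound is unconditional, holds for every hash family, and extends to sampling. When parity reasoning is restricted to the hashed variables and functions of them, we also prove a bound of $r^{1-\eta}$, for every $\eta>0$, with tilt exponential in a power of $|F|$.

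## 1 Introduction

Weighted model counting asks for the total weight of the solutions of a Boolean formula. Weighted sampling asks for a solution drawn with probability proportional to its weight. A successful approach to both problems cuts the solution space into small cells with random parity constraints, and has a SAT solver enumerate one cell.

Chakraborty, Fremont, Meel, Seshia and Vardi (2014) developed this approach in their algorithms WeightMC and WeightGen. These algorithms enumerate up to a constant multiple of $r$ solutions per cell, where $r$ bounds the tilt, so they are practical only for small $r$.

For explicitly given, or *white-box*, weights, the same authors gave a third algorithm, PartitionedWeightMC. It adds a pseudo-Boolean (PB) constraint that confines the weight to a window of ratio 2, and counts each of the $O(\log r)$ windows separately. Relative to an NP oracle, its running time is polynomial in $\log r$. They left open whether solvers that handle both PB and parity constraints could realize this exponential improvement. Such solvers have since been built (Yang and Meel 2021).

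Counting oracle calls cannot settle the question, since the work may simply move into the solver. We therefore ask how far the dependence on $r$ can be reduced when the solver's inferences are counted.

Our main contribution is to show that, for a broad class of algorithms and solvers, the exponent of $r$ cannot be reduced at all. The algorithms access $F$ only through a solver, but may choose hash functions, weight windows and encodings freely and adaptively. The solver may use linear inequalities with unbounded coefficients and disjunctions of parity constraints. It may make any sound inference from two such lines to a third, whatever their types.

For every $d\ge3$ we construct formulas of tilt $r=|F|^{d/2-o(1)}$ on which this requires $r/|F|$ lines. On the same formulas, WeightMC takes time $r\cdot|F|^{O(1)}$ using only backtracking and Gaussian elimination. Hence no algorithm in the class has cost $r^{1-\eta}|F|^{O(1)}$ for any $\eta>0$.

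The proof needs a lower bound with the exact exponent for a system containing both cutting planes and unrestricted resolution over parities. We know of no earlier superpolynomial lower bound for such a system. The difficulty is that the known arguments for the two parts discard different kinds of exceptional assignments. We show that inside a suitable affine subspace both kinds have only $r^{O(1)}$ points, so a single low-degree polynomial can vanish on all of them.

## 2 Notation and Preliminaries

Let $F$ be a CNF formula over variables $X$, with length $|F|$ and set of witnesses $R_F$. A set $S\subseteq X$ is an *independent support* if distinct witnesses differ on $S$. Each literal has a weight in $(0,1]$, and the weight $w(\sigma)$ of an assignment is the product of the weights of its literals. We write $w(R_F)$ for the total weight of the witnesses. The *tilt* is the largest ratio between the weights of two witnesses. Logarithms are to base 2.

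A *counter* with tolerance $\varepsilon$ and confidence $1-\delta$ returns a value within a factor $1+\varepsilon$ of $w(R_F)$ with probability at least $1-\delta$. An *almost weighted-uniform generator* with tolerance $\varepsilon$ returns a witness or fails. It returns each witness $\sigma$ with probability within a factor $1+\varepsilon$ of $w(\sigma)/w(R_F)$.

**Algorithms.** In our instances the weight depends only on $S$. A *query* is a formula $F\wedge\psi$, where $\psi$ is any set of constraints on $S$ and on fresh variables. Hash constraints, blocking clauses, weight windows and their encodings all have this form.

An algorithm is *solver-based* if it is given $X$, $S$, the literal weights and a tilt bound $r$, and learns about $F$ only from the answers to queries. An answer is a satisfying assignment or UNSAT. The algorithm must meet its guarantee for every formula consistent with its input and every correct solver. WeightMC and PartitionedWeightMC access the formula in this way.

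**Refutations.** We divide the variables into *outer* variables $a$ and *inner* variables $z\in\mathbb F_2^N$. The outer variables include $S$ and all fresh variables. There are two types of lines.

- An *inequality line* is $\alpha(a)+\beta(z)\ge0$, where $\alpha$ and $\beta$ are arbitrary real-valued functions.
- A *parity line* is $\bigvee_i\,(\lambda_i(z)\ne\alpha_i(a))$, where the $\lambda_i$ are linear forms over $\mathbb F_2$, possibly zero, and the $\alpha_i$ are arbitrary Boolean functions.

A *PB-XOR refutation* of a query is a sequence of lines ending in a contradiction. Each line is a constraint of the query or is implied by at most two earlier lines. Lines may be reused, and there is no limit on depth, width or coefficient size.

This system contains resolution, cutting planes, Gaussian elimination and resolution over parities, $\mathrm{Res}(\oplus)$. An extension variable defined by any function of outer variables can be eliminated by substitution. The system therefore also covers CNF and integer encodings of the hash constraints, such as the translation of parities into PB constraints by Gocht and Nordström (2021).

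We require the solver to support each UNSAT answer with a PB-XOR refutation, which the algorithm does not inspect. The *cost* of a run is the total number of lines in these refutations. Finding witnesses and searching for refutations are free.

## 3 Related Work

One line of work reduces the number of oracle calls. Besides PartitionedWeightMC, it includes the optimization-based method of Ermon et al. (2013) and the reduction from literal-weighted to unweighted counting of Chakraborty, Fried, Meel and Vardi (2015). Lower bounds on the number of calls for unweighted counting were given by Stockmeyer (1983) and by Chakraborty, Chakraborty, Kumar and Meel (2023). These results charge one unit per call. Dudek, Meel and Vardi (2017) and Pote, Joshi and Meel (2019) found experimentally that random parities combined with clauses or cardinality constraints are hard for solvers.

A conditional barrier in terms of tilt is easy to see. Give the output of a $k$-input circuit a relative weight of order $2^k$. A counter then decides satisfiability, so time $r^{1-\eta}|F|^{O(1)}$ would contradict the randomized Strong Exponential Time Hypothesis. Our results need no hypothesis.

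A second line of work concerns cutting planes. Pudlák (1997) and Haken and Cook (1999) proved exponential lower bounds, and Filmus, Hrubeš and Lauria (2016) extended such bounds to semantic inferences. Garg et al. (2018) gave a lifting theorem, and de Rezende et al. (2025) gave one with nearly optimal exponents. These arguments rely on the fact that the falsifying sets of an inequality are nested as one party's input varies. Parity lines lack this property.

We borrow the clique-coloring formula from this literature. Our use of sunflowers follows Razborov (1985), and our use of graphs of polynomials follows Andreev (1985) and Alon and Boppana (1987).

A third line concerns $\mathrm{Res}(\oplus)$ (Itsykson and Sokolov 2020). Braun (2026) recently proved an exponential lower bound for unrestricted refutations, and Pang (2026) proved a relation between size and polynomial calculus degree. Neither result allows inequalities. We take from Braun the idea of choosing, by a dimension count, one low-degree polynomial that vanishes wherever a high-rank line is false. The underlying closure operation was studied by Nie and Wang (2015).

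The new ingredient here is a random affine restriction that makes this idea compatible with sunflowers, with no loss in the exponent.

## 4 Lower Bounds

We first describe the formulas and then state the results. All proofs are in the appendix.

### 4.1 The Formulas

Let $Q$ be a sufficiently large power of two, and let $3\le d\le(\log Q)^{1/5}$. Terms $o(1)$ tend to zero as $Q\to\infty$, uniformly in $d$. Let $q$ be the least power of two with $q\ge4d^2$, and put

$$r=Q^d,\qquad D=33d^2,\qquad g=(2D+1)\log q .$$

Note that $g(q+1)=O(d^4\log d)=o(\log Q)$.

A *seed* $s$ is a polynomial of degree less than $d$ over $\mathbb F_Q$, written as $\log r$ bits. Fix $J\subseteq\mathbb F_Q$ with $|J|=q+1$, and call the elements of $J\times\mathbb F_Q$ *vertices*. The seed $s$ selects the set

$$K_s=\{(j,s(j)):j\in J\}.$$

Any $d$ vertices lie in $K_s$ for at most one seed $s$.

Each vertex $u$ has $g$ inner variables $z_u$. They form $\log q$ groups of $2D+1$ bits, and the *color* $\mathrm{col}(z_u)$ is the tuple of majorities of these groups. There are $q$ colors, and they are equally likely when $z_u$ is uniform.

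The set $S$ consists of the seed bits, a variable $o$, and $Q$ unconstrained padding variables. The other outer variables of $F$ are the gates of a fan-in-two circuit of size $Q^{1+o(1)}$. This circuit computes $e=[s=0]$, and $x_u=[u\in K_s]$ for every vertex $u$.

The formula $F=F_{d,Q}$ has the following clauses.

1. The clauses defining the gates.
2. The clauses $o\vee\neg\zeta$ and $\neg e\vee\neg\zeta$, for every inner variable $\zeta$.
3. For distinct vertices $u,v$ and strings $\xi,\xi'\in\mathbb F_2^g$ of the same color, the clause
$$\neg o\vee e\vee\neg x_u\vee\neg x_v\vee(z_u\ne\xi)\vee(z_v\ne\xi').$$

Here $(z_u\neq\xi)$ abbreviates a disjunction of $g$ literals. Thus $Q^2\le|F|=Q^{2+o(1)}$. The literal $\neg o$ has weight $1/r$, and all other literals have weight 1.

If $o=0$ or $s=0$, an assignment to $S$ extends to exactly one witness, which has $z=0$. If $o=1$ and $s\ne0$, there is no extension, because the $q+1$ vertices of $K_s$ would need distinct colors. Hence $S$ is an independent support, the tilt is exactly $r$, and $w(R_F)=2\cdot2^Q$.

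### 4.2 Refutations

We say that $\psi$ *admits* a seed $s$ if it has a satisfying assignment with seed $s$ and $o=1$. Put

$$\kappa=(d+1)(4d)^{2d}Q=Q^{1+o(1)}.$$

**Theorem 1.** *If $\psi$ admits $t$ nonzero seeds, every PB-XOR refutation of $F_{d,Q}\wedge\psi$ has at least $t/\kappa$ lines.*

In particular, let $\psi$ state that $o=1$ and $s\ne0$, and take $d$ as large as permitted. We obtain an explicit CNF formula that needs $|F|^{\Omega((\log|F|)^{1/5})}$ lines in a system containing both cutting planes and $\mathrm{Res}(\oplus)$.

### 4.3 Counting and Sampling

A solver-based algorithm cannot know in advance which seeds have heavy witnesses. It must rule out a constant fraction of them, and Theorem 1 charges for each.

**Theorem 2.** *Every solver-based counter with tolerance $\varepsilon\le1$ and confidence at least $2/3$ has expected cost at least $r/|F|$ on $F=F_{d,Q}$, for every solver that produces PB-XOR refutations.*

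**Theorem 3.** *Every solver-based almost weighted-uniform generator with tolerance $\varepsilon$ has expected cost at least $r/((1+\varepsilon)|F|)$ on $F=F_{d,Q}$, for every such solver.*

Theorem 2 applies to PartitionedWeightMC for any choice of windows. It is matched, up to a fixed power of $|F|$, by the algorithm that treats the weights as a black box.

**Theorem 4.** *There is an incremental solver, using backtracking and Gaussian elimination, with which WeightMC has running time and cost at most $r\,|F|^{c}\,\varepsilon^{-2}\log(3/\delta)$ on $F=F_{d,Q}$. The constant $c$ does not depend on $d$ or $Q$.*

## 5 Exponential Tilt

The tilt of $F_{d,Q}$ is at most quasi-polynomial in its length, but literal weights can produce much larger tilts. We can handle these when refutations use only inequality lines.

Every constraint on outer variables alone is an inequality line with $\beta=0$. This subsystem therefore still contains clause learning and cutting planes on the whole formula, together with arbitrary reasoning about the hash constraints. Only the classical sunflower part of our argument is needed here.

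**Theorem 5.** *For every $\eta\in(0,1)$ there are arbitrarily large explicit formulas $F$ with literal weights and tilt $r\ge2^{|F|^{\eta/20}}$ with the following property. If refutations use only inequality lines, then every solver-based counter with tolerance $\varepsilon\le1$ and confidence at least $2/3$ has expected cost at least $r^{1-\eta}$. With a suitable solver of this kind, WeightMC has cost $r\,|F|^{O(1)}$ for fixed $\varepsilon$ and $\delta$.*

## 6 Conclusion

Partitioning by weight makes the number of solver calls logarithmic in the tilt. We showed that the total length of the solver's refutations nevertheless remains linear in the tilt in the worst case, up to a fixed power of the formula length. This holds even when PB and parity reasoning are freely interleaved. In this sense WeightMC is optimal among solver-based counters.

The results are worst-case statements, and do not preclude gains on particular benchmarks. They do not cover counters that analyze the text of the formula, or solvers that use symmetry breaking or unrestricted extension variables.

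Two questions remain open. The first is whether Theorem 5 holds when all parity lines are allowed. The second is whether Theorem 1 holds when a single line may be the disjunction of a PB constraint and several parities.

# APPENDIX

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, called its *core*. We use the lemma of Erdős and Rado (1960): every family of more than $i!\,(b-1)^i$ sets of size $i$ contains a sunflower of $b$ sets.

## A Analysis of Refutations

Fix a refutation of $F_{d,Q}\wedge\psi$ with $L$ lines. Since there are only $r$ seeds, we may assume $L\le r$. We assign each line one of the two types, and regard the last line as the empty parity line.

For each admitted nonzero seed $s$, fix an outer assignment $a_s$ that has seed $s$ and $o=1$, satisfies $\psi$, and gives every gate its correct value. The *row* of $s$ in a line is the set of $z$ such that $(a_s,z)$ falsifies the line.

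An inner assignment $z$ is *proper* on a vertex set $W$ if it gives the vertices of $W$ distinct colors. Call $W$ *small* if $|W|\le2d$. The number of small sets is at most $((q+1)Q+1)^{2d}\le Q^{3d}$. Let $E_W$ be the space of linear forms in the variables $z_u$ with $u\in W$.

Put

$$n=\lfloor Q^{1/(2d)}\rfloor,\qquad h=n-5d\log Q .$$

Since $d\le(\log Q)^{1/5}$ and $Q$ is large, we have $h>0$ and $n/D\ge Q^{1/(3d)}$. Consequently

$$\binom nD\ge (n/D)^D\ge Q^{11d}.\tag{1}$$

For a parity line, let $\Lambda$ be the span of its forms $\lambda_i$. The line is *narrow* if $\dim\Lambda\le h$, and *wide* otherwise. For a fixed seed, membership in the row depends only on the values of the forms in $\Lambda$.

For a sunflower $\mathcal W$ of small sets with core $C$, define

$$\mathrm{Bad}(\mathcal W)=\{z: z\text{ is proper on }C\text{ and improper on every }W\in\mathcal W\}.$$

Let $z$ be uniform, and condition on any proper coloring of $C$. The events that $z$ is improper on $W$, for $W\in\mathcal W$, are then independent. Each has probability at most $\binom{2d}2/q\le1/2$. Therefore

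$$\Pr[z\in\mathrm{Bad}(\mathcal W)]\le2^{-|\mathcal W|}.\tag{2}$$

The first lemma finds an affine restriction under which these bad sets, and the rows of wide lines, have very few points.

**Lemma 1.** *There is an affine map $\phi(y)=Gy+z_0$ from $\mathbb F_2^n$ to $\mathbb F_2^N$ with the following properties.*

*(a) For every narrow line and every small $W$, the map $\lambda\mapsto\lambda\circ G$ is injective on $\Lambda+E_W$.*

*(b) Every row of a wide line has at most $Q^{5d}$ preimages under $\phi$.*

*(c) For every sunflower $\mathcal W$ of $2n$ small sets, $|\phi^{-1}(\mathrm{Bad}(\mathcal W))|\le Q^{7d}$.*

*Proof.* Choose $G$ and $z_0$ uniformly at random. For a narrow line put $\Lambda'=\Lambda$. For a wide line, let $\Lambda'$ be a fixed $h$-dimensional subspace of $\Lambda$.

A nonzero form $\lambda$ satisfies $\lambda\circ G=0$ with probability $2^{-n}$. So the probability that injectivity fails on $\Lambda'+E_W$, for some parity line and some small $W$, is at most

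$$r\cdot Q^{3d}\cdot2^{h+2dg-n}=Q^{-d+o(1)}.$$

Injectivity gives (a). For a wide line, it shows that the preimage of a row satisfies $h$ independent affine equations. That preimage has at most $2^{n-h}=Q^{5d}$ points, which gives (b).

For (c), put $j=7d\log Q$. The images under $\phi$ of $j$ affinely independent points are independent and uniform. There are at most $Q^{6dn}$ sunflowers of $2n$ small sets. By (2), the probability that some set $\phi^{-1}(\mathrm{Bad}(\mathcal W))$ contains $j$ affinely independent points is at most

$$Q^{6dn}\cdot2^{nj}\cdot2^{-2nj}=Q^{-dn}.$$

A set with no $j$ affinely independent points has fewer than $2^j=Q^{7d}$ elements. The two failure probabilities sum to less than 1. ∎

Fix such a map $\phi$. For $Z\subseteq\mathbb F_2^n$, define the set of *survivors*

$$B(Z)=\{y:\text{some polynomial }f\text{ over }\mathbb F_2\text{ of degree at most }D\text{ has }f|_Z=0\text{ and }f(y)=1\}.$$

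This set is disjoint from $Z$, and it can only shrink as $Z$ grows.

**Lemma 2.** *(a) If $|Z|<Q^{11d}$, then $B(Z)\ne\emptyset$.*

*(b) Let $\theta:\mathbb F_2^p\to\mathbb F_2^n$ be an affine map whose image meets $B(Z)$. Then every Hamming ball of radius $D$ in $\mathbb F_2^p$ contains a point $\xi$ with $\theta(\xi)\in B(Z)$.*

*Proof.* (a) Vanishing on $Z$ imposes at most $|Z|$ linear conditions. By (1), some nonzero multilinear polynomial of degree at most $D$ satisfies them. This polynomial takes the value 1 at some point.

(b) Let $f$ witness that some point in the image of $\theta$ is a survivor. Then $f\circ\theta$ is a nonzero function of degree at most $D$. Translate coordinates so that the ball is centered at 0, and take a monomial of least degree in the multilinear expansion of $f\circ\theta$. The indicator vector $\xi$ of its variables has Hamming weight at most $D$. Every other monomial of the expansion vanishes at $\xi$, so $f(\theta(\xi))=1$. ∎

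Given $Z$, a set $W\subseteq K_s$ is a *fence* for the seed $s$ in a line if

> for every $y\in B(Z)$ such that $\phi(y)$ lies in the row of $s$, the assignment $\phi(y)$ is improper on $W$.

A fence remains a fence when $Z$ grows. The next two lemmas show that, in a line of either type, small fences can be shrunk for all but $\kappa$ seeds.

**Lemma 3.** *Suppose every seed in a set $A$ has a small fence in an inequality line. After adding at most $2dr\,Q^{7d}$ points to $Z$, all but at most $\kappa$ seeds of $A$ have a fence of size less than $d$ in this line.*

*Proof.* The rows $\{z:\beta(z)<-\alpha(a_s)\}$ are totally ordered by inclusion. Keep one current fence for each seed.

Suppose some $2n$ seeds have current fences that are distinct, have the same size, and form a sunflower $\mathcal W$ with core $C$. Add $\phi^{-1}(\mathrm{Bad}(\mathcal W))$ to $Z$. Among these seeds, let $s$ be one whose row is smallest.

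We claim that $C$ is now a fence for $s$. Let $y\in B(Z)$, with $\phi(y)$ in the row of $s$. Then $\phi(y)$ lies in the rows of all $2n$ seeds, so it is improper on every member of $\mathcal W$. Since $y\notin Z$, we have $\phi(y)\notin\mathrm{Bad}(\mathcal W)$. Hence $\phi(y)$ is improper on $C$, as claimed.

Replace the fence of $s$ by the strictly smaller set $C$, and repeat for as long as possible. The total size of the fences starts at no more than $2dr$, so there are at most $2dr$ steps. By Lemma 1(c), each step adds at most $Q^{7d}$ points.

When the process stops, the sunflower lemma leaves at most $i!\,(2n)^i$ distinct fences of size $i$. A fence of size at least $d$ belongs to only one seed. The number of seeds with such a fence is therefore at most

$$\sum_{i=d}^{2d}i!\,(2n)^i\le(d+1)(4d)^{2d}n^{2d}\le\kappa.\qquad∎$$

**Lemma 4.** *Suppose every seed in a set $A$ has a small fence in a parity line. After adding at most $r\,Q^{5d}$ points to $Z$, all but at most $\kappa$ seeds of $A$ have a fence of size less than $d$ in this line. If $\Lambda=0$, the empty set is a fence for every seed of $A$.*

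*Proof.* If the line is wide, add the preimages of all its rows to $Z$. By Lemma 1(b), this adds at most $rQ^{5d}$ points, and the empty set becomes a fence for every seed.

Now suppose the line is narrow. Consider the forms in $\Lambda$ that involve at most $2d$ vertices, and let $U$ be the set of all vertices that they involve. Their span has a basis consisting of at most $n$ such forms, so $|U|\le2dn$. The set $U$ does not depend on the seed.

Let $W$ be a small fence for $s$, and put $W_0=W\cap U$ and $W_1=W\setminus U$. We show that $W_0$ is also a fence.

First observe that

$$(\Lambda+E_{W_0})\cap E_{W_1}=0.$$

Indeed, suppose $\lambda+\lambda_0=\lambda_1$, with $\lambda\in\Lambda$, $\lambda_0\in E_{W_0}$ and $\lambda_1\in E_{W_1}$. Then $\lambda\in E_W$, so $\lambda$ involves at most $2d$ vertices. By the definition of $U$, we get $\lambda\in E_{W_0}$, and hence $\lambda_1=0$.

By Lemma 1(a), a basis of $\Lambda+E_{W_0}$ and the coordinate forms of $W_1$ remain jointly independent after composition with $G$. So for each $y$ there is an affine map $\theta:\mathbb F_2^{g|W_1|}\to\mathbb F_2^n$ with these three properties:

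- its image contains $y$;
- $\phi(\theta(\xi))$ agrees with $\phi(y)$ on every form in $\Lambda+E_{W_0}$;
- the restriction of $\phi(\theta(\xi))$ to $W_1$ is $\xi$.

Suppose $W_0$ is not a fence. Take $y\in B(Z)$ such that $\phi(y)$ lies in the row of $s$ and is proper on $W_0$, and take $\theta$ as above. Since $q\ge2d$, we can extend the coloring of $W_0$ to a proper coloring of $W$.

Encode the chosen colors of $W_1$ as a string $\xi^*$ by repeating each color bit $2D+1$ times. Every string within distance $D$ of $\xi^*$ has the same colors. By Lemma 2(b), one such string $\xi$ has $\theta(\xi)\in B(Z)$.

The assignment $\phi(\theta(\xi))$ lies in the row of $s$, because it agrees with $\phi(y)$ on $\Lambda$. It is also proper on $W$. This contradicts the assumption that $W$ is a fence.

Thus $W_0$ is a fence. If $|W_0|\ge d$, then $K_s$ contains $d$ vertices of $U$. This happens for at most $(2dn)^d\le\kappa$ seeds. Finally, if $\Lambda=0$, then $U$ and $W_0$ are empty. ∎

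**Theorem 1.** *If $\psi$ admits $t$ nonzero seeds, every PB-XOR refutation of $F_{d,Q}\wedge\psi$ has at least $t/\kappa$ lines.*

*Proof.* Start with $Z=\emptyset$ and with all $t$ seeds *live*. Process the lines in order, maintaining the invariant that every live seed has a fence of size less than $d$ in every processed line.

The assignment $a_s$ satisfies $\psi$ and all clauses of groups 1 and 2. The rows of these lines are empty, so the empty set is a fence. For a clause of group 3 on vertices $u,v$, the row of $s$ is empty unless $u,v\in K_s$. In that case $\{u,v\}$ is a fence, and its size is less than $d$.

In a derived line, the row of $s$ is contained in the union of its rows in the premises. The union of its fences in the premises is therefore a small fence. Apply Lemma 3 or Lemma 4, and discard the at most $\kappa$ exceptional seeds. This restores the invariant.

Throughout the process,

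$$|Z|\le L\cdot2dr\,Q^{7d}\le2d\,Q^{9d}<Q^{11d}.$$

So $B(Z)\neq\emptyset$ by Lemma 2(a).

Suppose some seed is still live when we reach the last line. This line has $\Lambda=0$, so Lemma 4 makes the empty set a fence. But the row is all of $\mathbb F_2^N$, and every assignment is proper on the empty set. This forces $B(Z)=\emptyset$, a contradiction.

Hence all $t$ seeds are discarded, and $t\le L\kappa$. ∎

## B Analysis of Counters and Generators

Fix a solver-based algorithm and a solver, and run them on $F=F_{d,Q}$. Let $A$ be the random set of nonzero seeds admitted by at least one query that is answered UNSAT. By Theorem 1,

$$\text{cost}\ \ge\ |A|/\kappa.\tag{3}$$

For a set $T$ of nonzero seeds, let $F_T$ be a CNF formula over $X$ with the following witnesses: those of $F$, and all assignments that have a seed in $T$, $o=1$, correct gate values and $z=0$. Then $S$ is an independent support of $F_T$, its tilt is $r$, and its total weight is $(2+|T|)2^Q$. The algorithm receives the same input for $F_T$ as for $F$.

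**Lemma 5.** *There is a correct solver for $F_T$ such that the runs on $F$ and $F_T$, with the same random choices, return the same output whenever $A\cap T=\emptyset$.*

*Proof.* Let the solver for $F_T$ copy the answers of the solver for $F$ for as long as they are correct, and answer in any correct way afterwards.

A witness of $F\wedge\psi$ is also a witness of $F_T\wedge\psi$. If $F\wedge\psi$ is unsatisfiable and $\psi$ admits no seed of $T$, then $F_T\wedge\psi$ is unsatisfiable too. So every answer is copied when $A\cap T=\emptyset$. ∎

**Proof of Theorem 2.** Let $|T|=7$. On $F$, the output is at most $4\cdot2^Q$ with probability at least $2/3$. On $F_T$, it is at least $4.5\cdot2^Q$ with probability at least $2/3$. Lemma 5 therefore gives $\Pr[A\cap T\neq\emptyset]\ge1/3$.

Averaging over a uniformly random $T$ yields $7\,\mathsf E[|A|]/(r-1)\ge1/3$. By (3), the expected cost is at least

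$$\frac{r-1}{21\kappa}\ \ge\ \frac r{Q^2}\ \ge\ \frac r{|F|}.\qquad∎$$

**Proof of Theorem 3.** Let $T=\{s\}$. The added witnesses carry one third of the weight of $F_T$. On $F_T$, the generator returns one of them with probability at least $1/(3(1+\varepsilon))$. On $F$, it never does.

Lemma 5 gives $\Pr[s\in A]\ge1/(3(1+\varepsilon))$. Summing over $s$ and using (3), the expected cost is at least

$$\frac{r-1}{3(1+\varepsilon)\kappa}\ \ge\ \frac{r}{(1+\varepsilon)|F|}.\qquad∎$$

## C Analysis of WeightMC

**Proof of Theorem 4.** WeightMC makes $O(|F|\log(3/\delta))$ invocations of its enumeration routine, BoundedWeightSAT. Each invocation lists $O(r/\varepsilon^2)$ witnesses of $F$ under at most $|X|$ parity constraints on $S$, and blocks each witness as it is found (Chakraborty et al. 2014, proof of Theorem 2).

Within one invocation, our solver traverses the following decision tree depth first, resuming after each witness.

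1. It tests the parity constraints in turn. A wrong outcome ends the branch.
2. It branches on the seed bits and on $o$, reaching at most $2r$ nodes.
3. It tests the gates in topological order. A wrong value falsifies a gate clause.
4. If $o=1$ and $s\ne0$, it branches on the $g(q+1)$ inner variables of $K_s$. Each of the resulting $Q^{o(1)}$ leaves falsifies a clause of group 3.
5. Otherwise it branches on the padding variables. Each leaf determines a witness, which is reported and blocked.

Gaussian elimination is used to skip every test whose outcome is determined by earlier outcomes. Hence step 5 has no dead ends. The traversal takes time $(r/\varepsilon^2)|F|^{O(1)}$, where the exponent is an absolute constant.

If the invocation ends with UNSAT, every leaf falsifies a constraint of the final query. Label each node with the negation of the conjunction of the outcomes that lead to it. Each label is a parity line. The label of a leaf follows from one constraint, and every other label follows from the labels of its two children. The root is labeled by the empty clause, so the labels form a PB-XOR refutation within the same bound. ∎

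## D Analysis for Exponential Tilt

**Proof of Theorem 5.** Let $Q$ be a large power of two, and put $d=\lfloor Q^{\eta/5}\rfloor$. Define $q$, $r$, the seeds, the vertices, the outer variables and the weights as in Section 4.1.

Now give each vertex $u$ one inner variable $z_{u,c}$ for each color $c$. Keep the clauses of groups 1 and 2. Replace group 3 by the clauses

$$\neg o\vee e\vee\bigvee_c z_{u,c}\qquad\text{and}\qquad\neg o\vee e\vee\neg x_u\vee\neg x_v\vee\neg z_{u,c}\vee\neg z_{v,c}\quad(u\ne v).$$

The witnesses have the same description as before. We have $|F|=O(Q^2q^3)\le Q^4$, and so $r=Q^d\ge2^{|F|^{\eta/20}}$.

*Lower bound.* Consider a refutation with $L\le r$ lines, all of them inequality lines, of a query that admits $t$ nonzero seeds. Restrict the inner assignments to the indicator vectors of colorings. Let $Z$ be a set of colorings, initially empty, and let the survivors be the colorings outside $Z$. Define fences as in Appendix A, with $\phi$ the identity. Every initial line has a fence of size at most 2.

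Process each derived line as in Lemma 3, using sunflowers of

$$b=\lceil\log(4dr^2)\rceil\le3d\log Q$$

sets in place of $2n$. There are at most $2dr^2$ sunflower steps in total. Inequality (2) holds for uniform colorings, so each step removes at most a $2^{-b}$ fraction of the colorings. At least half of the colorings therefore survive. The number of seeds discarded in each line is at most

$$\kappa'=(d+1)(2db)^{2d}\le r^{4\eta/5+o(1)}.$$

Suppose a seed remains live after the last line. Then every survivor is improper on one fixed set of fewer than $d$ vertices. At most a fraction $d^2/(2q)\le1/8$ of the colorings have this property, a contradiction. Hence $L\ge t/\kappa'$, and this bound also holds trivially when $L>r$.

The argument of Appendix B now gives expected cost at least $(r-1)/(21\kappa')$. For large $Q$, this is at least $r^{1-\eta}$.

*Upper bound.* Use the tree of Appendix C without step 4. Its labels involve only outer variables, so they are inequality lines.

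At a node with $o=1$ and $s\ne0$, the clauses on $K_s$ reduce to the pigeonhole formula with $q+1$ pigeons and $q$ holes. This formula has a cutting planes refutation with $q^{O(1)}$ lines (Cook, Coullard and Turán 1987).

Replace each line $\beta(z)\ge0$ of that refutation by $\alpha(a)+\beta(z)\ge0$. Here $\alpha$ is zero on the outer assignments that reach the node, and is large enough elsewhere to make the line true. The resulting lines derive the label of the node. The total cost is again $r\,|F|^{O(1)}$. ∎
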